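# GFINNs without Matrix Networks: Two Scalar Networks Approximate All Nondegenerate Deterministic GENERIC Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** GENERIC formalism informed neural networks (GFINNs) use two scalar networks for energy and entropy and two matrix networks for the Poisson and friction matrices. We prove that the matrix networks can be removed. On a compact set where the gradients of energy and entropy do not vanish, the model $\mu(|\nabla E_{\rm NN}|^2I-\nabla E_{\rm NN}\nabla E_{\rm NN}^\top)\nabla S_{\rm NN}$, with a suitable constant $\mu>0$, uniformly approximates the vector field, energy and entropy of any deterministic GENERIC system. In particular, GENERIC neural ODEs (GNODEs), which have been regarded as non-universal, have the same uniform closure of vector fields as GFINNs. In every dimension $d\ge4$ we prove two limits on this result. The approximation cannot be extended to the Jacobian. Also, with squared ReLU activations and fixed depth, GNODEs need polynomially many neurons in the inverse accuracy for a system that one GFINN represents exactly.

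## 1. Introduction

A model learned from trajectories is easier to trust when it cannot violate the laws of thermodynamics. The GENERIC formalism [1,2] gives this guarantee by writing the dynamics as
$$\dot z=F(z)=L\nabla E+M\nabla S,$$
with algebraic conditions linking the matrices $L,M$ to the energy $E$ and the entropy $S$. Zhang, Shin and Karniadakis [3] introduced GFINNs, which use a network for each of the four quantities and satisfy these conditions exactly. They proved that $L$ and $M$ can be approximated uniformly when a fixed component of the relevant gradient does not vanish. Most of the network outputs in this construction belong to the two matrices.

Our goal is to decide whether those outputs are needed. Deterministic trajectories depend on $L$ and $M$ only through $F$, so we ask for an approximation of $(F,E,S)$. We show that the model
$$
F_{\rm NN}=\mu\Big(|\nabla E_{\rm NN}|^2\,\nabla S_{\rm NN}-(\nabla E_{\rm NN}\cdot\nabla S_{\rm NN})\,\nabla E_{\rm NN}\Big),\qquad \mu>0\text{ constant},
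\tag{1.1}
$$
provides a uniform approximation on every compact set where $\nabla E$ and $\nabla S$ do not vanish. The model has no reversible term, no trainable tensor and no additional state variable. Its only networks are the two unknown potentials.

This is unexpected, because (1.1) is steepest ascent of $S_{\rm NN}$ on the level sets of $E_{\rm NN}$, whereas the target may be purely reversible. The mechanism is that a uniformly small change of the energy can change the intrinsic geometry of its level sets by a large amount. One oscillation wrinkles the level sets until steepest ascent has the desired direction. A second oscillation sets the speed.

We then show what the matrix networks do provide. For $d\ge4$, there is a smooth system whose energy, vector field and Jacobian no GNODE approximates together. There is also a polynomial system for which GFINNs need only a fixed size, while the size of a GNODE with squared ReLU or tanh activations must grow as the error decreases.

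The closest earlier architecture is the GNODE of Lee, Trask and Stinis [4], which builds $L$ and $M$ from the two gradients and constant tensors. It contains (1.1) as a special case. The authors of [3] noted that it had no universal approximation theorem and attributed its weaker performance to limited expressivity. Later papers describe it as non-universal [5] or restrictive [6], and recent extensions of GFINNs retain the matrix networks [7]. To our knowledge, the most economical universal model so far is that of Gruber et al. [6]. Under the same nonvanishing assumption it uses $\frac12((d+r)^2-(d-r))+2$ learnable scalar functions, where $r$ bounds the rank of $M$. That model also approximates $L$ and $M$. We reduce the number to two when the target is $(F,E,S)$. This counts functions rather than neurons, and we prove no upper bound on the size of the two networks.

The bracket in (1.1) is Morrison's; see [1] and [8, Eq. (58)]. A field with a strict Lyapunov function is known to be a gradient field, away from its equilibria, for a suitably chosen metric [9,10]. Here the ambient metric is fixed. Our oscillations follow the corrugation method of Nash and Kuiper [11,12], with a separation of neighbouring waves by lattice parity as in [13]. A related approximation by oscillating Clebsch potentials appears in [14]. The lower bounds use the dimension count familiar from Hilbert's thirteenth problem and oscillation counts of the kind used in [15,16].

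Section 2 fixes the setting. Section 3 proves the universal approximation theorem, and Section 4 constructs the examples that limit it.

## 2. Problem Setup

Let $\Omega\subset\mathbb R^d$ be compact, with $d\ge2$. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|$ for its supremum over $\Omega$, and $\widehat x=x/|x|$ for $x\neq0$. Energies and entropies belong to $C^1(\mathbb R^d)$. Functions given only near $\Omega$ are extended with a cutoff.

### 2.1 The GENERIC formalism

A *GENERIC system* on $\Omega$ consists of $E$, $S$ and continuous matrix fields $L,M$ such that
$$
L^\top=-L,\qquad M^\top=M\succeq0,\qquad L\nabla S=M\nabla E=0 .
$$
Its vector field is $F=L\nabla E+M\nabla S$. As in [6], the system is *nondegenerate* if $\nabla E$ and $\nabla S$ do not vanish on $\Omega$. The gas container and double pendulum examples of [3] are nondegenerate on compact subsets of their state spaces.

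We will use only the following properties.

**Definition 1.** A triple $(F,E,S)$, with $F\in C(\Omega;\mathbb R^d)$, is *admissible* if, on $\Omega$,

1. $\nabla E\cdot F=0$;
2. $\nabla S\cdot F\ge0$;
3. $F=0$ wherever $\nabla E$ and $\nabla S$ are linearly dependent.

### 2.2 Neural network models

All networks are feed-forward, with a non-polynomial activation $\phi\in C^1(\mathbb R)$. We use the classical density theorem [17, Theorem 4.1]: if $\phi\in C^m$ is not a polynomial, then networks with one hidden layer approximate any function in $C^m(\mathbb R^d)$, together with its derivatives up to order $m$, uniformly on compact sets.

Given constant skew-symmetric matrices $\Lambda_1,\dots,\Lambda_K$, let $Q_G$ be the matrix with rows $(\Lambda_a\nabla G)^\top$. A *GFINN* [3, Case 2b] has
$$
L_{\rm NN}=Q_{S_{\rm NN}}^\top(T_L^\top-T_L)Q_{S_{\rm NN}},\qquad
M_{\rm NN}=Q_{E_{\rm NN}}^\top T_M^\top T_MQ_{E_{\rm NN}},
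$$
where $T_L,T_M$ are triangular matrix networks. The two modules may use different matrices $\Lambda_a$.

A *GNODE* [4] has
$$
(L_{\rm NN})_{ij}=\sum_k\xi_{ijk}\,\partial_kS_{\rm NN},\qquad M_{\rm NN}=Q_{E_{\rm NN}}^\top BQ_{E_{\rm NN}},
$$
where $\xi$ is a constant totally skew tensor and $B\succeq0$ is a constant symmetric matrix. In both architectures $K$ is unrestricted.

Put $\zeta_{ijkl}=\sum_{a,b}(\Lambda_a)_{ij}B_{ab}(\Lambda_b)_{kl}$ and $\tau=(\xi,\zeta)$. The vector field of a GNODE is
$$
F_{\rm NN}=W_\tau(\nabla E_{\rm NN})\nabla S_{\rm NN},\qquad
W_\tau(p)_{ik}=\sum_j\xi_{ijk}p_j+\sum_{j,l}\zeta_{ijkl}p_jp_l .
\tag{2.1}
$$
Note that $W_\tau(p)p=0$ for every $p$. For every $K$, the pair $\tau$ lies in a fixed linear space of dimension
$$
t_d=\binom d3+\frac12\binom d2\left(\binom d2+1\right).
$$

Finally, let
$$
\Phi(p,q)=|p|^2q-(p\cdot q)p=(qp^\top-pq^\top)p ,
$$
so that (1.1) is $\mu\Phi(\nabla E_{\rm NN},\nabla S_{\rm NN})$. If the $\Lambda_a$ are the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$, Lagrange's identity gives
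$$\sum_a(\Lambda_ap)(\Lambda_ap)^\top=|p|^2I-pp^\top.$$
Thus (1.1) is both a GNODE, with $\xi=0$ and $B=\mu I$, and a GFINN, with $T_L=0$ and $T_M=\sqrt\mu I$.

**Lemma 1.** *Every nondegenerate GENERIC system, every GFINN and every GNODE gives an admissible triple.*

*Proof.* The first two properties follow directly from the GENERIC conditions. Suppose that $p=\nabla E$ and $q=\nabla S$ are dependent at a point. If both are nonzero, then $Lq=0$ implies $Lp=0$, and $Mp=0$ implies $Mq=0$. Hence $F=0$. In the two architectures, $p=0$ implies $M=0$, and $q=0$ implies $L=0$. In either case $F=0$ again. ∎

## 3. Two-Network Models

We modify $E$ and $S$ twice, each time by a uniformly small amount. Both modifications are explicit $C^1$ functions. Networks enter only at the end.

### 3.1 Step 1: The direction

Steepest ascent on an energy level misses a prescribed direction $X$ because $\nabla S$ has a tangential component $w$ orthogonal to $X$. We corrugate the level set in the direction of $w$, and we move the corresponding variation of $S$ onto the steep sides of the corrugation. There it contributes little to the intrinsic gradient. Since $w$ need not be a gradient, we superpose plane waves with locally frozen directions.

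**Lemma 2.** *Let $C\subset\Omega$ be compact, let $E,S\in C^1(\mathbb R^d)$, and let $X\in C(C;\mathbb R^d)$. Suppose that on $C$*
$$\nabla E\ne0,\qquad X\cdot\nabla E=0,\qquad X\cdot\nabla S>0.$$
*For every $\eta>0$ there are $E_1,S_1\in C^1(\mathbb R^d)$, with $\|E_1-E\|<\eta$ and $\|S_1-S\|<\eta$, such that $Y=\Phi(\nabla E_1,\nabla S_1)$ satisfies*
$$
Y\neq0,\qquad|\widehat Y-\widehat X|<\eta\qquad\text{on }C .
\tag{3.1}
$$

*Proof.* On $C$ write
$$
p=\nabla E,\qquad \nabla S=aX+\alpha p+w,\qquad w\perp X,\quad w\perp p .
$$
The functions $a,\alpha,w$ are continuous, and $a|X|$ has a positive minimum. For $A\ge1$ and $|\sigma|\le2^{d/2}$ define
$$
p_\sigma=p+A\sigma w,\qquad q_\sigma=aX+\alpha p_\sigma+2\sigma^2w .
$$
Then $p_\sigma\ne0$ and $p_\sigma\perp X$. Let $\Pi$ be the orthogonal projection onto $p_\sigma^\perp$. Since $2\sigma^2w=(2\sigma/A)(p_\sigma-p)$, we have
$$
\Phi(p_\sigma,q_\sigma)=|p_\sigma|^2\,\Pi q_\sigma=|p_\sigma|^2\Big(aX-\frac{2\sigma}{A}\Pi p\Big).
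$$
Fix $A$ so large that this vector is nonzero, with direction within $\eta/2$ of $\widehat X$, for all $z\in C$ and $|\sigma|\le2^{d/2}$. By compactness there is $\rho>0$ with the following property: (3.1) holds at $z$ whenever $(\nabla E_1(z),\nabla S_1(z))$ is within $\rho$ of $(p_\sigma(z),q_\sigma(z))$ for some $|\sigma|\le2^{d/2}$. It remains to construct such gradients.

Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\chi(x-k)^2=1$. For $h>0$ set $\chi_k(z)=\chi(z/h-k)$. All sums below run over the finitely many indices for which $\operatorname{supp}\chi_k$ meets $C$. For each such index, let $w_k,\alpha_k$ be the values of $w,\alpha$ at one point of $C\cap\operatorname{supp}\chi_k$.

Number the classes of $\mathbb Z^d/2\mathbb Z^d$ by $1,\dots,2^d$, and let $n_k$ be the number of the class of $k$. If $k\ne l$ and $n_k=n_l$, then $\chi_k\chi_l=0$. In particular, at most $2^d$ of the $\chi_k$ are nonzero at any point.

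For $\lambda>0$ put $\theta_k(z)=\lambda n_k\,w_k\cdot z$, and define
$$
E_1=E+\frac A\lambda\sum_k\frac{\chi_k\sin\theta_k}{n_k},
$$
$$
S_1=S+\frac A\lambda\sum_k\frac{\alpha_k\chi_k\sin\theta_k}{n_k}
+\frac1\lambda\sum_{k,l}\frac{\chi_k\chi_l\sin(\theta_k+\theta_l)}{n_k+n_l}
+\frac1\lambda\sum_{n_k\ne n_l}\frac{\chi_k\chi_l\sin(\theta_k-\theta_l)}{n_k-n_l}.
$$
Let $\sigma=\sum_k\chi_k\cos\theta_k$. On $C$ we have $\sum_k\chi_k^2=1$. Hence $|\sigma|\le2^{d/2}$ by Cauchy–Schwarz, and the product formula for cosines gives
$$
2\sigma^2-1=\sum_{k,l}\chi_k\chi_l\cos(\theta_k+\theta_l)+\sum_{n_k\ne n_l}\chi_k\chi_l\cos(\theta_k-\theta_l).
\tag{3.2}
$$

Differentiate $E_1$ and $S_1$ at $z\in C$. Derivatives of the cutoffs contribute $O((\lambda h)^{-1})$. The other terms contain the vectors
$$w_k,\qquad\alpha_kw_k,\qquad\frac{n_kw_k\pm n_lw_l}{n_k\pm n_l}.$$
When the corresponding cutoffs are nonzero at $z$, these vectors differ from $w(z)$, $\alpha(z)w(z)$ and $w(z)$, respectively, by $o(1)$ as $h\to0$. This estimate is uniform in $z$ and $\lambda$. By (3.2),
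$$
\begin{aligned}
\nabla E_1&=p+A\sigma w+o(1)+O((\lambda h)^{-1}),\\
\nabla S_1&=\nabla S+\alpha A\sigma w+(2\sigma^2-1)w+o(1)+O((\lambda h)^{-1}).
\end{aligned}
$$
The leading terms are exactly $p_\sigma$ and $q_\sigma$. Choose $h$ small and then $\lambda$ large, so that the total error is less than $\rho$. Since $E_1-E$ and $S_1-S$ are $O(1/\lambda)$ everywhere, a further increase of $\lambda$ completes the proof. ∎

### 3.2 Step 2: The speed

The length of $Y$ oscillates strongly, and Lemma 2 says nothing about $Y$ outside $C$. Both defects disappear if we can multiply the model by an arbitrary function with values in $[0,1]$. We do this with an oscillation whose phase is a combination of $E$ and $S$. No assumption on their gradients is needed.

**Lemma 3.** *Let $E,S\in C^1(\mathbb R^d)$ and $m\in C(\Omega;[0,1])$. For every $\eta>0$ there are $E_2,S_2\in C^1(\mathbb R^d)$ such that*
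$$
\|E_2-E\|<\eta,\qquad\|S_2-S\|<\eta,\qquad
\|\Phi(\nabla E_2,\nabla S_2)-m\,\Phi(\nabla E,\nabla S)\|<\eta .
$$

*Proof.* By uniform approximation, we may assume that $m$ is smooth on $\mathbb R^d$, with values in a compact subinterval of $(0,1)$. Put $r=\sqrt{1-m^2}$ and
$$
u(z,\theta)=r(z)\sin\theta,\qquad
v(z,\theta)=\int_0^\theta\Big(\frac{m(z)}{1+r(z)\cos t}-1-r(z)\cos t\Big)\,dt .
$$
Both functions are smooth. They are $2\pi$-periodic in $\theta$, because $\int_0^{2\pi}(1+r\cos t)^{-1}dt=2\pi/m$. By construction,
$$
(1+u_\theta)(1+u_\theta+v_\theta)=m .
\tag{3.3}
$$

For $\kappa,\lambda>0$ let $\theta=\lambda(E+\kappa S)$, and set
$$
E_2=E+\frac{u(z,\theta)}{\lambda},\qquad S_2=S+\frac{v(z,\theta)}{\kappa\lambda}.
$$
Write $p=\nabla E$ and $q=\nabla S$. For fixed $\kappa$, the gradients of $E_2,S_2$ differ by $O(1/\lambda)$, uniformly on $\Omega$, from
$$
\tilde p=(1+u_\theta)p+\kappa u_\theta q,\qquad
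\tilde q=\kappa^{-1}v_\theta p+(1+v_\theta)q .
$$
These vectors are bounded independently of $\lambda$. Their coefficient matrix has determinant $\Delta=1+u_\theta+v_\theta$, so
$$\tilde q\tilde p^\top-\tilde p\tilde q^\top=\Delta\,(qp^\top-pq^\top).$$
Apply this matrix to $\tilde p$ and use (3.3). We obtain
$$
\Phi(\tilde p,\tilde q)=m\,\Phi(p,q)+\kappa\,\Delta\,u_\theta\,(qp^\top-pq^\top)q .
$$
The last term is $O(\kappa)$, uniformly in $z\in\Omega$ and $\theta$. Choose $\kappa$ small and then $\lambda$ large. ∎

### 3.3 Universal approximation

**Theorem 1.** *Let $(F,E,S)$ be admissible on a compact set $\Omega\subset\mathbb R^d$. In particular, it may come from any nondegenerate GENERIC system. For every $\epsilon>0$ there are a constant $\mu>0$ and networks $E_{\rm NN},S_{\rm NN}$ with one hidden layer such that the model (1.1) satisfies*
$$
\|F_{\rm NN}-F\|<\epsilon,\qquad\|E_{\rm NN}-E\|<\epsilon,\qquad\|S_{\rm NN}-S\|<\epsilon .
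$$

*Proof.* It suffices to obtain these bounds with $4\epsilon$ in place of $\epsilon$. Let
$$C=\{z\in\Omega:|F(z)|\ge\epsilon\},\qquad \eta=\frac{\epsilon}{1+2\|F\|}.$$
By admissibility, $\nabla E$ and $\nabla S$ are independent on $C$. For $\delta>0$, the field $X=F+\delta\,\Phi(\nabla E,\nabla S)$ therefore satisfies, on $C$,
$$
X\cdot\nabla E=0,\qquad X\cdot\nabla S\ge\delta\big(|\nabla E|^2|\nabla S|^2-(\nabla E\cdot\nabla S)^2\big)>0 .
$$
Take $\delta$ so small that $|\widehat X-\widehat F|<\eta$ on $C$. Lemma 2 gives $E_1,S_1$ within $\eta$ of $E,S$ such that $Y=\Phi(\nabla E_1,\nabla S_1)$ is nonzero and $|\widehat Y-\widehat F|<2\eta$ on $C$. If $C$ is empty, take $E_1=E$ and $S_1=S$.

Define
$$
b=\frac{|F|-\epsilon}{|Y|}\quad\text{on }C,\qquad b=0\quad\text{on }\{z\in\Omega:|F(z)|\le\epsilon\}.
$$
The two definitions agree on the intersection of these closed sets. Hence $b$ is continuous and nonnegative, and
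$$\|bY-F\|\le\epsilon+2\eta\|F\|<2\epsilon.$$

Put $\mu=1+\|b\|$. Apply Lemma 3 to $E_1,S_1$, with $m=b/\mu$ and accuracy $\epsilon/\mu$. The resulting functions $E_2,S_2$ are within $2\epsilon$ of $E,S$, and
$$
\|\mu\Phi(\nabla E_2,\nabla S_2)-F\|<3\epsilon .
$$
Finally, approximate $E_2,S_2$ and their gradients by networks, and use the continuity of $\Phi$. ∎

**Corollary 1.** *On every compact set, the following four classes of vector fields have the same uniform closure: the fields $\Phi(\nabla E_{\rm NN},\nabla S_{\rm NN})$, the GNODE fields, the GFINN fields, and the fields that belong to an admissible triple.*

*Proof.* The first class lies in the second and third by Section 2.2. These lie in the fourth by Lemma 1. The fourth lies in the closure of the first by Theorem 1, since $\mu$ can be absorbed into $S_{\rm NN}$. ∎

The third condition of Definition 1 cannot be omitted, even for GFINNs. Take $F=(z_2,-z_1)$, $E=|z|^2/2$ and $S=0$ on the planar annulus $1\le|z|\le3$. If $\|E_{\rm NN}-E\|\le1$, then $\{z\in\Omega:E_{\rm NN}=2\}$ is a nonempty compact subset of the interior. At a maximum of $S_{\rm NN}$ on this set, the two gradients are dependent. Lemma 1 gives $F_{\rm NN}=0$ there, while $|F|\ge1$.

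## 4. Examples and Lower Bounds

The examples in this section apply to all GNODEs, with no bound on $K$, the tensors or the weights. They rest on one algebraic fact. If a polynomial map has more components than variables, its components are algebraically dependent. Its image then lies in the zero set of a nonzero polynomial, which is closed and has empty interior.

**Friction matrices.** Theorem 1 cannot be extended to $M$. Let $d\ge4$ and fix $n=t_d+1$ distinct points. At these points, the lower right $(d-1)\times(d-1)$ blocks of a GNODE friction matrix have $nd(d-1)/2$ entries on or above the diagonal. These entries are polynomials in $nd+t_d<nd(d-1)/2$ variables. We can therefore choose positive definite blocks outside the closure of the attainable values. Interpolate them with a smooth partition of unity, and border the result with a zero row and column. With $E=z_1$, $S=z_2$ and $L=0$, this gives a GENERIC system whose friction matrix is not a uniform limit of GNODE friction matrices.

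The objection in [3] is thus correct for $M$. It also applies to the stochastic equation, whose diffusion matrix is $2k_BM$. The next two examples concern the deterministic dynamics itself.

### 4.1 Linear relaxation near equilibria

**Theorem 2.** *For every $d\ge4$ there are a smooth nondegenerate GENERIC system with $L=0$ on a closed ball $\Omega$, and a constant $c>0$, such that every GNODE with $C^2$ networks satisfies*
$$
\|E_{\rm NN}-E\|+\|F_{\rm NN}-F\|+\|DF_{\rm NN}-DF\|\ge c .
$$
*GFINNs with tanh activations can make this sum arbitrarily small.*

*Proof.* For a $d\times d$ matrix $J$, let $[J]$ be the list of its $d^2-1$ entries other than $J_{11}$. Put $n=t_d+1$, and consider the polynomial map
$$
\big(\tau,(p_i,H_i)_{i\le n}\big)\longmapsto\big([W_\tau(p_i)H_i]\big)_{i\le n},\qquad p_i\in\mathbb R^d,\quad H_i=H_i^\top .
$$
For $d\ge4$ we have $d+d(d+1)/2\le d^2-2$. The map therefore has at most $t_d+n(d^2-2)<n(d^2-1)$ variables. Let $P$ be a nonzero polynomial that vanishes on its image.

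Let $J_0=-\operatorname{diag}(0,2,3,\dots,d)$. Every list near $[J_0]$ comes from a singular matrix near $J_0$, obtained by solving $\det J=0$ for $J_{11}$. Hence there are singular matrices $J_1,\dots,J_n$, arbitrarily near $J_0$, with
$$
P([J_1],\dots,[J_n])\ne0 .
\tag{4.1}
$$
The eigenvalues of $J_0$ are real and simple. So $J_i=-V_i\Gamma_iV_i^{-1}$, where $V_i$ is near $I$, and $\Gamma_i$ is diagonal with first entry $0$ and the other diagonal entries at least $1$.

Fix points $a_1,\dots,a_n$ at mutual distances greater than $8$, and a closed ball $\Omega$ containing every $B(a_i,4)$. Choose smooth cutoffs $\psi_i$, equal to $1$ on $B(a_i,3)$ and supported in $B(a_i,4)$. Choose smooth cutoffs $\chi_i$, equal to $1$ on $B(a_i,2)$ and supported in $B(a_i,3)$. Let $y^i=V_i^{-1}(z-a_i)$, and let a prime denote the last $d-1$ coordinates. Define
$$
E=z_1+\sum_i\psi_i\,\big(y^i_1-(z-a_i)_1\big),\qquad
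S=E-\frac\kappa2\sum_i\psi_i\,|(y^i)'|^2,\qquad
M=\frac1\kappa\sum_i\chi_i^2\,V_i\Gamma_iV_i^\top .
$$
Take the $V_i$ near enough to $I$, and $\kappa>0$ small enough, that $\partial_1E>0$ and $\partial_1S>0$, and that each cylinder
$$Z_i=\{|y^i_1|\le1,\ |(y^i)'|\le1\}$$
lies in $B(a_i,2)$. On $B(a_i,3)$ we have $V_i^\top\nabla E=e_1$, so $M\nabla E=0$ everywhere. On $Z_i$ we have $F=M\nabla S=J_i(z-a_i)$.

Suppose that a GNODE makes the sum in the theorem less than $c$.

**Claim.** *If $c$ is small enough, then $F_{\rm NN}$ has a zero in each $Z_i$.*

*Proof of Claim.* In the coordinates $y=y^i$, the learned equation on $Z_i$ is $\dot y=-\Gamma_iy+r(y)$. For small $c$, we have $|r|\le1/8$ and $|Dr|\le1/8$, and $E_{\rm NN}$ is within $1/4$ of $y_1+\text{const}$.

Consider the solution starting at $y=0$. While it stays in $Z_i$, conservation of $E_{\rm NN}$ gives $|y_1|\le1/2$. The inequality $\frac12\frac{d}{dt}|y'|^2\le-|y'|^2+|y'|/8$ gives $|y'|\le1/8$. The solution therefore stays in $Z_i$ for all $t\ge0$.

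If there is no zero, then $v=\dot y$ satisfies $|v|\ge\gamma$ for some $\gamma>0$. Put $s=v_1^2-|v'|^2$. From $\dot v=(-\Gamma_i+Dr)v$ we obtain
$$
\dot s\ge2|v'|^2-\tfrac14|v|^2=\tfrac34|v|^2-s\ge\tfrac34\gamma^2-s .
$$
Hence $|\dot y_1|\ge\gamma/2$ for all large $t$. By continuity $\dot y_1$ then has a fixed sign, which contradicts the bound on $y_1$. ∎

Let $\widetilde J_i$ be the Jacobian of $F_{\rm NN}$ at such a zero, and let $p,q$ be the gradients of $E_{\rm NN},S_{\rm NN}$ there. Since $|\widetilde J_i-J_i|<c$, for small $c$ this matrix has rank at least $d-1$ and nonzero trace.

The function $\nabla E_{\rm NN}\cdot F_{\rm NN}$ vanishes identically. The function $\nabla S_{\rm NN}\cdot F_{\rm NN}$ is nonnegative and vanishes at this point. Differentiating both gives $p^\top\widetilde J_i=q^\top\widetilde J_i=0$, so $p$ and $q$ are dependent. If $p=0$, then (2.1) gives
$$\operatorname{tr}\widetilde J_i=\sum_{j,k,l}\xi_{jkl}\,(\partial_j\partial_kE_{\rm NN})\,q_l=0,$$
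which is excluded. Thus $q=\lambda p$ for some $\lambda\in\mathbb R$.

Because $W_\tau(x)x=0$ for all $x$, we can write
$$F_{\rm NN}=W_\tau(\nabla E_{\rm NN})\,\nabla(S_{\rm NN}-\lambda E_{\rm NN}).$$
The last factor vanishes at our point. Hence $\widetilde J_i=W_\tau(p)H$, where $H$ is the Hessian of $S_{\rm NN}-\lambda E_{\rm NN}$ there. It follows that $P([\widetilde J_1],\dots,[\widetilde J_n])=0$. For small $c$ this contradicts (4.1).

For the last assertion, take
$$\Lambda_a=e_{a+1}e_1^\top-e_1e_{a+1}^\top,\qquad 1\le a<d.\tag{4.2}$$
On $B(a_i,3)$ the matrix $Q_E$ is constant, and its rows form a basis of $(\nabla E)^\perp$. Therefore $V_i\Gamma_iV_i^\top=Q_E^\top T_i^\top T_iQ_E$ there, for a constant upper triangular matrix $T_i$. The system thus has GFINN form, with $T_L=0$ and the smooth factor $T_M=\kappa^{-1/2}\sum_i\chi_iT_i$. Approximate $E$, $S$ and $T_M$ in $C^2$ by networks. ∎

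### 4.2 A polynomial friction matrix

The next example shows that rapid oscillation is unavoidable. It does not require the learned energy or entropy to resemble the true ones.

**Theorem 3.** *For every $d\ge4$ there are a cube $\Omega$ and a polynomial vector field $u$, of degree at most $8$ and with $u_1=0$, such that the system*
$$E=z_1,\qquad S=z_2,\qquad L=0,\qquad M=uu^\top$$
*has the following properties.*

1. *GFINNs of a size depending only on $d$ represent $F$ exactly when $\phi(t)=\max(t,0)^2$, using three hidden layers. When $\phi=\tanh$, GFINNs of a size depending only on $d$ approximate $F$ arbitrarily well.*
2. *Let $0<\epsilon<1$. If a GNODE with $N\ge1$ hidden neurons in total satisfies $\|F_{\rm NN}-F\|\le\epsilon$, then*
$$
N\ge c_\ell\,\epsilon^{-1/(8\ell)}\quad\text{for }\phi(t)=\max(t,0)^2\text{ and at most }\ell\text{ hidden layers},
$$
$$
N\ge c\sqrt{\log(1/\epsilon)}\quad\text{for }\phi=\tanh\text{ and any depth}.
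$$
*The positive constants depend only on the system, on $\Omega$ and, in the first case, on $\ell$.*

*Proof.* For a vector field $f$, let
$$jf(z)=\big(\partial^\beta f_i(z)\big)_{2\le i\le d,\ |\beta|\le8}.$$
This list has $(d-1)\binom{d+8}{8}$ entries. Wherever the networks are smooth, (2.1) expresses $jF_{\rm NN}(z)$ as a fixed polynomial map of $\tau$ and the derivatives of $E_{\rm NN},S_{\rm NN}$ at $z$ up to order $9$. The number of components minus the number of variables is
$$
(d-1)\binom{d+8}{8}-2\binom{d+9}{9}-t_d=\frac{7d-27}{9}\binom{d+8}{8}-t_d .
$$
This is positive for $d\ge4$. Indeed, $t_d\le d^3/6+d^4/8\le d^4/6$. The ratio $\binom{d+8}{8}/d^4$ equals $495/256>3/2$ at $d=4$, and it is nondecreasing because $(1+1/d)^4\le1+6/d\le(d+9)/(d+1)$. Hence one nonzero polynomial $P$ vanishes on all the lists $jF_{\rm NN}(z)$.

Choose a smooth $f$ with $f_1=0$, $f_2(0)>0$ and $P(jf(0))\ne0$. Let $u$ be the Taylor polynomial of degree $8$ of $f/\sqrt{f_2}$ at $0$. Then $F=M\nabla S=u_2u$ satisfies $jF(0)=jf(0)$. On a small cube $\Omega$ about $0$, the list $jF(z)$ stays a fixed distance from $\{P=0\}$. Thus there is $c_0>0$ such that, for every GNODE, the error $g=F_{\rm NN}-F$ satisfies
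$$
\max_{i,\ |\beta|\le8}|\partial^\beta g_i(z)|\ge c_0
\tag{4.3}
$$
at each $z\in\Omega$ near which the networks are smooth.

Lemma 4 in the Appendix shows that almost every point has this smoothness property. It also gives a number $\nu\ge1$ such that
$$
\int_{I\cap\{|h|\le b\}}|\partial_jh|\le2\nu b
\tag{4.4}
$$
for every $h=\partial^\beta g_i$ with $|\beta|\le7$, every $b>0$, every $j$, and almost every maximal segment $I\subset\Omega$ parallel to $e_j$. We may take $\nu=C_\ell N^\ell$ for squared ReLU and $\nu=2^{CN^2}$ for tanh.

Let $R\ge1$ and $b_k=\epsilon(R\nu)^k$. By (4.4), each set
$$
\{z\in\Omega:\ |\partial^\beta g_i|\le b_{|\beta|},\ \ |\partial_j\partial^\beta g_i|>b_{|\beta|+1}\},\qquad|\beta|\le7,
$$
meets almost every segment parallel to $e_j$ in length at most $2/R$. Choose $R$, depending only on $d$ and $\Omega$, so that these finitely many sets have total volume less than that of $\Omega$. Take a point of smoothness outside all of them. Starting from $|g_i|\le\epsilon$, induction gives $|\partial^\beta g_i|\le b_{|\beta|}$ there for all $|\beta|\le8$. By (4.3),
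$$c_0\le\epsilon(R\nu)^8,$$
which proves part 2.

For part 1, use $E_{\rm NN}=z_1$, $S_{\rm NN}=z_2$ and the matrices (4.2). Take $T_L=0$, and let $T_M$ have first row $(u_2,\dots,u_d)$ and all other rows zero. Then $M_{\rm NN}=uu^\top$, and all required functions are polynomials of degree at most $8$.

For squared ReLU, the identities $t^2=\phi(t)+\phi(-t)$ and $4st=(s+t)^2-(s-t)^2$ represent any product of eight affine functions with three hidden layers. For tanh, each such polynomial is a linear combination of a bounded number of powers $(a\cdot z)^k$ with $k\le8$. Choose $b$ with $\phi^{(k)}(b)\ne0$. The $k$-th difference quotients of $s\mapsto\phi(s\,a\cdot z+b)$ at $0$ use $k+1$ neurons, and they converge in $C^1(\Omega)$ to $\phi^{(k)}(b)(a\cdot z)^k$. ∎

## Appendix A. Oscillation of Networks along Lines

We use Khovanskii's bound in the following form [18]. Suppose that $y_1,\dots,y_N$ are real analytic on $\mathbb R$, and that each $y_i'$ is a polynomial of degree at most $\alpha$ in $t,y_1,\dots,y_i$. Then a polynomial of degree at most $\delta$ in $t,y_1(t),\dots,y_N(t)$ has at most $2^{N(N-1)/2}\,\delta\,(\alpha+\delta)^N$ simple real zeros.

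**Lemma 4.** *In the setting of Theorem 3, the networks are smooth near almost every point. Moreover, (4.4) holds with $\nu=C_\ell N^\ell$ for squared ReLU and with $\nu=2^{CN^2}$ for tanh.*

*Proof.* Consider squared ReLU first. The *pattern* at a point is the set of neurons with positive input. Fixing a pattern replaces each activation by $t^2$ or $0$. All neuron inputs, both network outputs and $g$ then become polynomials, of degree bounded in terms of $\ell$.

Remove the zero sets of all the nonzero input polynomials, over all patterns. This is a closed null set. Outside it the pattern is locally constant, by induction over the layers. So the networks are smooth there.

Now restrict to a line. On an interval where the pattern of the earlier layers is constant, the nonzero input polynomials of the next layer have at most $2^\ell N$ zeros in total. The line therefore splits into at most $(2^{\ell+1}N+1)^\ell$ intervals and points of constant pattern. On almost every line parallel to $e_j$, and on each of these intervals, $h$ and $\partial_jh$ agree almost everywhere with a polynomial of bounded degree and its derivative. Each monotone piece of that polynomial contributes at most $2b$ to (4.4). This proves the first bound.

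For tanh the networks are analytic. Order the neuron outputs $y_1,\dots,y_N$ by layer. Since $\tanh'=1-\tanh^2$, induction shows that each first partial derivative of $y_i$ is a polynomial of degree at most $2i$ in $y_1,\dots,y_i$. Along a line, $h$ is therefore a polynomial of degree $O(N)$ in $t,y_1,\dots,y_N$. By Khovanskii's bound, $h-s$ has at most $\nu=2^{CN^2}$ simple zeros for every $s\in\mathbb R$. A change of variables gives
$$
\int_{I\cap\{|h|\le b\}}|h'|=\int_{-b}^b\#\{t\in I:h(t)=s,\ h'(t)\ne0\}\,ds\le2\nu b .\qquad∎
$$

## References

1. P. J. Morrison. A paradigm for joined Hamiltonian and dissipative systems. *Physica D* 18 (1986), 410–419.
2. M. Grmela, H. C. Öttinger. Dynamics and thermodynamics of complex fluids. I. *Phys. Rev. E* 56 (1997), 6620–6632.
3. Z. Zhang, Y. Shin, G. E. Karniadakis. GFINNs: GENERIC formalism informed neural networks for deterministic and stochastic dynamical systems. arXiv:2109.00092.
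4. K. Lee, N. Trask, P. Stinis. Machine learning structure preserving brackets for forecasting irreversible processes. NeurIPS 2021; arXiv:2106.12619.
5. J. S. R. Park, S. W. Cheung, Y. Choi, Y. Shin. tLaSDI: Thermodynamics-informed latent space dynamics identification. arXiv:2403.05848.
6. A. Gruber, K. Lee, H. Lim, N. Park, N. Trask. Efficiently parameterized neural metriplectic systems. ICLR 2025; arXiv:2405.16305.
7. J. S. R. Park, A. H. Hashim, S. W. Cheung, Y. Choi, Y. Shin. WGFINNs: Weak formulation-based GENERIC formalism informed neural networks. arXiv:2604.02601.
8. P. J. Morrison, M. H. Updike. An inclusive curvature-like framework for describing dissipation: metriplectic 4-bracket dynamics. arXiv:2306.06787.
9. T. Bárta, R. Chill, E. Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatsh. Math.* 166 (2012), 57–72.
10. M. Brooks, J. Maas. Characterisation of gradient flows for a given functional. arXiv:2209.11149.
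11. J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954), 383–396.
12. N. H. Kuiper. On $C^1$-isometric imbeddings I, II. *Indag. Math.* 17 (1955), 545–556, 683–689.
13. C. De Lellis, L. Székelyhidi Jr. Dissipative continuous Euler flows. *Invent. Math.* 193 (2013), 377–407.
14. A. Chern, F. Knöppel, U. Pinkall, P. Schröder. Inside fluids: Clebsch maps for visualization and processing. *ACM Trans. Graph.* 36(4) (2017).
15. M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54 (1997), 169–176.
16. M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
17. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8 (1999), 143–195.
18. A. G. Khovanskii. *Fewnomials*. Transl. Math. Monogr. 88, American Mathematical Society, 1991.
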